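# A Short Proof and a Correction of a Convergence Criterion for Relaxed Iterative Algorithms for Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Chen, Wen, and Pang gave a criterion for a relaxed extragradient-like viscosity algorithm to converge strongly to a distinguished common solution $x^*$ of equilibrium, variational inequality, inclusion, and fixed point problems. Their proof uses two properties absent from their statement: the strongly positive operator is self-adjoint, and the equilibrium step fixes $x^*$. We show by examples that the statement is false if either is omitted. With both made explicit, we derive the criterion from one contraction estimate, under weaker conditions on the parameters. The same estimate shows that, in this setting, convergence to $x^*$ occurs exactly when $x^*=0$.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $P_C$ is the nearest point mapping onto $C$. A mapping is nonexpansive if it is $1$-Lipschitz, and a $\rho$-contraction if it is $\rho$-Lipschitz with $\rho<1$. For $\eta>0$, a mapping $B$ is $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ on its domain. Firmly nonexpansive means $1$-ism. A bounded linear operator $V$ is $\bar\gamma$-strongly positive if $\langle Vx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$.

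The generalized mixed equilibrium problem, posed by Peng and Yao [1] in 2008, asks for $x\in C$ with

$$\Phi(x,y):=\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Its solutions form the set $\mathrm{GMEP}(\Theta,\varphi,A)$. Here $A:H\to H$ is $\zeta$-ism, $\varphi:C\to\mathbf R$ is convex and lower semicontinuous, and $\Theta:C\times C\to\mathbf R$ satisfies, for all $x,y,z\in C$,

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (H3) $\limsup_{s\downarrow0}\Theta(x+s(z-x),y)\le\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

For a differentiable $K:H\to\mathbf R$ and $r>0$, the associated resolvent is

$$S_r(x)=\Big\{u\in C:\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle K'(u)-K'(x),y-u\rangle\ge0,\ \forall y\in C\Big\}.\tag{2}$$

Calling $S_r$ nonexpansive or firmly nonexpansive includes, as usual, that it is a single-valued mapping of $H$ into $C$.

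Three families of constraints are added to (1).

- For $1\le k\le M$, let $A_k:C\to H$ be $\zeta_k$-ism, and put $\mathrm{VI}(C,A_k)=\{x\in C:\langle A_kx,y-x\rangle\ge0,\ \forall y\in C\}$.
- For $1\le i\le N$, let $B_i:C\to H$ be $\eta_i$-ism, let $R_i$ be maximal monotone with domain $C$, and put $I(B_i,R_i)=\{x\in C:0\in B_ix+R_ix\}$.
- For $n\ge1$, let $T_n:H\to H$ be nonexpansive, with fixed point set $\mathrm{Fix}(T_n)$.

The set of common solutions is

$$\Omega=\mathrm{GMEP}(\Theta,\varphi,A)\cap\bigcap_{k=1}^M\mathrm{VI}(C,A_k)\cap\bigcap_{i=1}^NI(B_i,R_i)\cap\bigcap_{n=1}^\infty\mathrm{Fix}(T_n).$$

Fix $\nu_k\in(0,2\zeta_k)$ and $\mu_i\in(0,2\eta_i)$, write $J_{R,\mu}=(I+\mu R)^{-1}$, and set

$$\Delta_M=P_C(I-\nu_MA_M)\cdots P_C(I-\nu_1A_1),\qquad\Lambda_N=J_{R_N,\mu_N}(I-\mu_NB_N)\cdots J_{R_1,\mu_1}(I-\mu_1B_1).$$

Given $\{\lambda_n\}\subset[0,1]$, the $W$-mapping of Shimoji and Takahashi [2] is $W_n=U_{n,1}$, where

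$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1).\tag{3}$$

In 2014, building on a scheme of Yao, Liou, and Yao [3], Ceng et al. [4] considered the iteration

$$\begin{aligned}u_n&=S_{r_n}(I-r_nA)x_n,\\ y_n&=\beta_nx_n+\gamma_nW_n\Delta_Mu_n+[(1-\beta_n)I-\gamma_nV]W_n\Lambda_Nu_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{aligned}\tag{4}$$

where $x_1\in H$, $\alpha_n,\beta_n,\gamma_n\in[0,1]$, $r_n\in(0,2\zeta]$, $f:H\to H$, and $V$ is $\bar\gamma$-strongly positive. Their main result [4, Theorem 19] has the following further hypotheses:

- (i) $K$ is strongly convex, $K'$ is Lipschitz, and each function $x\mapsto\langle y-x,K'(x)\rangle$ is weakly upper semicontinuous;
- (ii) given $x\in H$ and $r>0$, some $z_x\in C$ satisfies $\Theta(y,z_x)+\varphi(z_x)-\varphi(y)+\frac1r\langle K'(y)-K'(x),z_x-y\rangle<0$ for all $y\in C$ outside a bounded set, and likewise with $I$ in place of $K'$;
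- (iii) $f$ is a $\rho$-contraction, $0<\rho<1$, $\alpha_n\le1-\rho$, and $\sum\alpha_n=\infty$;
- (iv) $\liminf\gamma_n>0$, $\liminf\beta_n>0$, and $\limsup(\beta_n+\gamma_n\|V\|)<1$;
- (v) the successive differences of $\alpha_n/(1-(1-\alpha_n)\beta_n)$ and of $\gamma_n/(1-\beta_n)$ tend to $0$;
- (vi) $r_{n+1}-r_n\to0$ and $0<\liminf r_n\le\limsup r_n<2\zeta$;
- (vii) $\Omega\ne\emptyset$, $1<\bar\gamma<2$, $0<\lambda_n\le b<1$ for some $b$, $S_r$ is firmly nonexpansive for $r>0$, and $\alpha_n(f(x_n)-x_n)\to0$.

Its conclusion is

$$x_n\to x^*\iff\limsup_{n\to\infty}\langle(I-V)x^*,x_n-x^*\rangle\le0,\tag{5}$$

where $x^*$ is the unique point of $\Omega$ such that

$$\langle(I-f)x^*,x^*-x\rangle\le0,\quad\forall x\in\Omega.\tag{6}$$

The proof in [4] also relies on two properties that are not listed:

- (T1) $V$ is self-adjoint;
- (T2) $S_{r_n}(I-r_nA)x^*=x^*$ for all $n$.

Property (T1) is commonly understood as part of strong positivity, and it underlies the norm formulas (41) and (43) of [4]. Property (T2) is asserted without proof at the start of Step 1 there. It is automatic if $K=\frac12\|\cdot\|^2$ or $A=0$ (Remark 3), but not in general. **If either property is omitted, (5) is false**, as Examples 7 and 8 show. We therefore prove the theorem with (T1) and (T2) stated, and with no other added assumption (Corollary 5). Corollary 6 gives a replacement criterion that does not need (T2).

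The only earlier proof known to us is the seven-step argument of [4]. It obtains asymptotic regularity from Suzuki's lemma, shows that the residual of each constraint vanishes, and places the weak cluster points in $\Omega$ by demiclosedness and maximal monotonicity. All of this serves to control the viscosity term in the last step. We instead treat $\alpha_n(f(x_n)-x_n)$ as an error, which tends to zero by hypothesis. What remains of (4) is a contraction with a constant independent of $n$, and squaring the contraction inequality proves (5). Steps 2–6 of [4] disappear, and no weak convergence is used. Conditions (v) and (vi) and the requirements $\sum\alpha_n=\infty$, $\liminf\beta_n>0$, and $\bar\gamma<2$ become unnecessary. The argument also shows that, under (T1) and (T2), both sides of (5) are equivalent to $x^*=0$.

The idea that contractive iterations tolerate vanishing errors is due to Ostrowski [5]; see also Jachymski [6]. Our contraction estimate is the two-point form of [4, (50)], which is used there to prove boundedness, and the operator norm bound in it is the familiar one of Marino and Xu [7]. In a similar spirit, Saeidi [8] and Soori [9] found that the hypotheses of certain other algorithms force the solution set to be a single point, which Soori used to shorten their convergence proofs.

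## 2. Preliminaries

Besides Banach's contraction principle, we use the following textbook facts; see, for example, [10].

- (F1) For a nonempty closed convex set $D$, the mapping $P_D$ is nonexpansive, and $z=P_Dx$ if and only if $z\in D$ and $\langle x-z,y-z\rangle\le0$ for all $y\in D$.
- (F2) If $R$ is maximal monotone and $\mu>0$, then $J_{R,\mu}$ is a nonexpansive mapping of $H$ into the domain of $R$.
- (F3) A nonexpansive mapping defined on a closed convex set has a closed convex fixed point set.
- (F4) A bounded self-adjoint operator $T$ has norm $\sup_{\|x\|=1}|\langle Tx,x\rangle|$.

The next two lemmas are standard. The second is needed only to define $x^*$.

**Lemma 1.** *The mappings $I-r_nA$ and $W_n$ on $H$, and $\Delta_M$ and $\Lambda_N$ on $C$, are nonexpansive. The last three fix every point of $\Omega$.*

*Proof.* If $B$ is $\eta$-ism and $0\le\mu\le2\eta$, then

$$\|(I-\mu B)x-(I-\mu B)y\|^2\le\|x-y\|^2-\mu(2\eta-\mu)\|Bx-By\|^2\le\|x-y\|^2.$$

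This settles $I-r_nA$. By (F1) and (F2), $P_C(I-\nu_kA_k)$ and $J_{R_i,\mu_i}(I-\mu_iB_i)$ are then nonexpansive self-mappings of $C$, with fixed point sets $\mathrm{VI}(C,A_k)$ and $I(B_i,R_i)$. Compositions and convex combinations, such as those in (3), preserve nonexpansiveness and common fixed points. $\square$

**Lemma 2.** *If $\Omega\ne\emptyset$ and $f$ is a contraction, then (6) has exactly one solution $x^*\in\Omega$.*

*Proof.* We first recall Minty's argument (cf. [11]) for the equality

$$\mathrm{GMEP}(\Theta,\varphi,A)=\{x\in C:\Phi(y,x)\le0,\ \forall y\in C\}.\tag{7}$$

The inclusion $\subset$ holds because $\Phi(x,y)+\Phi(y,x)\le0$. Conversely, take $x$ in the right side, $y\in C$, and $x_s=x+s(y-x)$ with $0<s<1$. Convexity gives

$$0=\Phi(x_s,x_s)\le s\Phi(x_s,y)+(1-s)\Phi(x_s,x)\le s\Phi(x_s,y).$$

By (H3), the lower semicontinuity of $\varphi$, and the continuity of $A$, we get $\Phi(x,y)\ge\limsup_{s\downarrow0}\Phi(x_s,y)\ge0$.

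The right side of (7) is closed and convex, since each $\Phi(y,\cdot)$ is convex and lower semicontinuous. So are the other sets defining $\Omega$, by (F3) and the proof of Lemma 1. By (F1), condition (6) now says that $x^*$ is a fixed point of the contraction $P_\Omega f$. $\square$

*Remark 3.* Suppose that $S_r$ is single valued, $p\in\mathrm{GMEP}(\Theta,\varphi,A)$, and $K'(p)-K'(p-rAp)=rAp$. For $x=p-rAp$ and $u=p$, the inequality in (2) reads $\Phi(p,y)\ge0$, so $S_r(I-rA)p=p$. Thus (T2) holds for every $A$ if $K=\frac12\|\cdot\|^2$, and for every $K$ if $Ax^*=0$.

## 3. Main Results

The following theorem does not assume (i)–(vii). In particular, $f$ is an arbitrary mapping.

**Theorem 4.** *Let $\{x_n\}$ be generated by (4). Assume that*

- (C1) *$V$ is self-adjoint, $\bar\gamma>1$, and every $S_{r_n}$ is nonexpansive;*
- (C2) *$\liminf(1-\alpha_n)\gamma_n>0$, and $\beta_n+\gamma_n\|V\|\le1$ for large $n$;*
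- (C3) *$e_n:=\alpha_n(f(x_n)-x_n)\to0$.*

*Let $p\in\Omega$ satisfy $S_{r_n}(I-r_nA)p=p$ for all $n$. Then the following are equivalent:*

- (a) $x_n\to p$;
- (b) $\limsup_{n\to\infty}\langle(I-V)p,x_n-p\rangle\le0$;
- (c) $p=0$.

*Proof.* Each of (a) and (c) obviously implies (b). We prove in two steps that (b) implies both.

*Step 1. The iteration is a perturbed contraction.* Put $Q_n=S_{r_n}(I-r_nA)$ and

$$G_n=\beta_nI+\gamma_nW_n\Delta_MQ_n+[(1-\beta_n)I-\gamma_nV]W_n\Lambda_NQ_n,\qquad F_n=\alpha_nI+(1-\alpha_n)G_n.\tag{8}$$

Then (4) reads $x_{n+1}=F_nx_n+e_n$. Put $t_n=(1-\alpha_n)\gamma_n$. By (C2), after discarding finitely many indices, we have $\beta_n+\gamma_n\|V\|\le1$ and $t\le t_n\le1$ for a constant $t\in(0,1/\bar\gamma)$.

On unit vectors, the quadratic form of the self-adjoint operator $(1-\beta_n)I-\gamma_nV$ lies in $[0,\,1-\beta_n-\gamma_n\bar\gamma]$. By (F4), its norm is at most $1-\beta_n-\gamma_n\bar\gamma$. Lemma 1 now shows that $F_n$ is Lipschitz with constant

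$$\alpha_n+(1-\alpha_n)\big[\beta_n+\gamma_n+(1-\beta_n-\gamma_n\bar\gamma)\big]=1-t_n(\bar\gamma-1)\le q,$$

where $q:=1-t(\bar\gamma-1)\in(0,1)$. Hence

$$\|x_{n+1}-F_nz\|\le q\|x_n-z\|+\|e_n\|,\quad\forall z\in H.\tag{9}$$

*Step 2. Condition (b) implies (a) and (c).* Put $d_n=x_n-p$ and $g=(I-V)p$. Since $Q_n$, $\Delta_M$, $\Lambda_N$, and $W_n$ fix $p$, we have $F_np=p+t_ng$. So (9) gives

$$\|d_{n+1}-t_ng\|\le q\|d_n\|+\|e_n\|.\tag{10}$$

In particular, $\|d_{n+1}\|\le q\|d_n\|+\|g\|+\sup_m\|e_m\|$. As $q<1$, the number $L:=\limsup\|d_n\|$ is finite. Squaring (10), we obtain

$$\|d_{n+1}\|^2+t^2\|g\|^2\le\big(q\|d_n\|+\|e_n\|\big)^2+2t_n\langle g,d_{n+1}\rangle.$$

The last term is at most $2\max\{\langle g,d_{n+1}\rangle,0\}$, which tends to $0$ by (b). Taking upper limits yields

$$L^2+t^2\|g\|^2\le q^2L^2.$$

Therefore $L=0$ and $g=0$. The first equality is (a). The second gives $\|p\|^2=\langle Vp,p\rangle\ge\bar\gamma\|p\|^2$, and (c) follows because $\bar\gamma>1$. $\square$

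**Corollary 5** ([4, Theorem 19], with (T1) and (T2) stated). *Let $\{x_n\}$ be generated by (4), and assume (i)–(vii). Then (6) has a unique solution $x^*\in\Omega$. If (T1) and (T2) hold, then so does (5), and each side of (5) is equivalent to $x^*=0$. When $K=\frac12\|\cdot\|^2$ or $Ax^*=0$, property (T2) need not be assumed.*

*Proof.* Lemma 2 provides $x^*$. Conditions (C1) and (C3) follow from (T1) and (vii), since firmly nonexpansive mappings are nonexpansive. Condition (C2) follows from (iii) and (iv), since $(1-\alpha_n)\gamma_n\ge\rho\gamma_n$. Apply Theorem 4 with $p=x^*$. The last assertion is Remark 3. $\square$

Step 1 does not involve $p$. It therefore also characterizes convergence when (T2) fails.

**Corollary 6.** *Let $\{x_n\}$ be generated by (4), and assume (C1)–(C3), as is the case under (i)–(vii) and (T1). Let $G_n$ be given by (8). For every $z\in H$, we have $x_n\to z$ if and only if $G_nz\to z$.*

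*Proof.* We have $F_nz-z=(1-\alpha_n)(G_nz-z)$ and $1-\alpha_n\ge t$ for large $n$. So $G_nz\to z$ is equivalent to $F_nz\to z$. If $x_n\to z$, then $F_nz\to z$ by (9). Conversely, if $F_nz\to z$, then (9) gives $\|x_{n+1}-z\|\le q\|x_n-z\|+o(1)$. Hence $\ell=\limsup\|x_n-z\|$ is finite and $\ell\le q\ell$, so $\ell=0$. $\square$

It remains to show that neither (T1) nor (T2) can be deleted from Corollary 5. In both examples $C=H$ is finite dimensional, $M=N=1$, $T_n=I$, and $\Theta,A_1,B_1,R_1,f$ are zero. We take

$$\zeta=\zeta_1=\eta_1=\nu_1=\mu_1=1,\qquad\rho=\lambda_n=\tfrac12,\qquad\beta_n=\tfrac14,\qquad\bar\gamma=\tfrac32,\qquad x_1\ne0.$$

Then $W_n=\Delta_1=\Lambda_1=I$, and (4) becomes

$$x_{n+1}=(1-\alpha_n)\Big(\tfrac14x_n+\big[(\tfrac34+\gamma_n)I-\gamma_nV\big]u_n\Big).\tag{11}$$

The following checks are common to the two examples.

- $K$ is a positive multiple of $\|\cdot\|^2$ and $\varphi$ is linear. This gives (i), and (ii) with $z_x=0$.
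- $\alpha_n\to0$, $\{\gamma_n\}$ has a positive limit, and $\{r_n\}\subset(0,2)$ has a limit in $(0,2)$. This gives (v) and (vi).
- $\{x_n\}$ turns out to be bounded, so $\alpha_n(f(x_n)-x_n)\to0$.
- $0\in\Omega$, so $x^*=0$ and the right side of (5) holds.

Thus, once (iii), (iv), and the firm nonexpansiveness of $S_r$ are verified, it suffices to show that $x_n\not\to0$.

*Example 7* ((T1) holds, but (T2) and (5) fail). Let $H=\mathbf R$ and

$$\varphi(x)=-x,\quad Ax=x+1,\quad K(x)=\tfrac18x^2,\quad V=\tfrac32I,\quad\gamma_n=\tfrac14,\quad\alpha_n=\tfrac1{n+1},\quad r_n=1.$$

Condition (iii) is clear, and (iv) holds because $\beta_n+\gamma_n\|V\|=\frac58$. Since $\Phi(x,y)=x(y-x)$, we have $\Omega=\{0\}$. By (2), $S_rx=x+4r$, which is firmly nonexpansive. Hence $u_n=3$ for all $n$, and (11) gives

$$x_{n+1}=\frac n{n+1}\Big(\frac{x_n}4+\frac{15}8\Big).$$

It follows that $|x_{n+1}-\frac52|\le\frac14|x_n-\frac52|+\frac5{2(n+1)}$. Thus $x_n\to\frac52\notin\Omega$.

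In [4, (146)], the first line of (4) is identified with

$$\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\tfrac1{r_n}\langle K'(u_n)-K'(x_n),y-u_n\rangle\ge0,\quad\forall y\in C.$$

For general $K$ this is a different rule, and adopting it as the definition of $u_n$ does not restore (5). With the data above it gives $u_n=(1-4r_n)x_n$. Choosing $r_n=\frac34+\frac2{5n}$ instead of $r_n=1$, we get from (11)

$$x_{n+1}=\frac n{n+1}\Big(\frac78-\frac52r_n\Big)x_n=-x_n.$$

*Example 8* ((T2) holds, but (T1) and (5) fail). Let $H=\mathbf R^2$, $\varphi=0$, $A=0$, $K=\frac12\|\cdot\|^2$, and $r_n=1$. Then $S_r=I$, $u_n=x_n$, and $\Omega=H$. Let $E$ be the rotation through a right angle, and put

$$V=\tfrac32I+2E,\qquad\gamma_n=\tfrac4{17}\Big(1+\frac1n\Big),\qquad\alpha_n=1-\Big(1+\frac{\gamma_n}n\Big)^{-1/2}.$$

We have $\langle Vx,x\rangle=\frac32\|x\|^2$ and $\|V\|=\frac52$. Condition (iii) holds because $0<\alpha_n<\frac12$ and $n\alpha_n\to\frac2{17}$. Condition (iv) holds because $\beta_n+\gamma_n\|V\|\to\frac{57}{68}$. By (11),

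$$x_{n+1}=(1-\alpha_n)\big[(1-\tfrac12\gamma_n)I-2\gamma_nE\big]x_n.$$

Since $(1-\frac12\gamma_n)^2+4\gamma_n^2=1+\gamma_n/n=(1-\alpha_n)^{-2}$, we obtain $\|x_n\|=\|x_1\|\ne0$ for all $n$.
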